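\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ntl}{\,\mathrm{U}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXP}{\mathsf{NEXP}}

\title{The Complexity of Approximate Model Checking\\ for Quantum Continuous-Time Markov Chains}
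\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-bounded signal temporal logic (STL) is decidable over quantum continuous-time Markov chains (QCTMCs) under Schanuel's conjecture. The complexity was left open, as was the existence of an efficient numerical approximation. We determine, without any conjecture, the complexity of approximating the robustness of an STL formula when all data are rational and written in binary. For classical chains, additive error $\delta$ is achievable in time polynomial in the input size, $1/\delta$ and the magnitude of the coefficients in the atomic propositions. For QCTMCs the problem is $\PSPACE$-complete. The upper bound allows exponentially small errors and unbounded time intervals. The lower bound holds for closed systems, bounded intervals, one atomic proposition, and every constant error below the trivial one. For $n$ qubits with a 2-local Hamiltonian, approximate time-unbounded reachability is even $\NEXP$-hard, while its analogue for classical chains on $n$ bits is in $\PSPACE$.
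\end{abstract}

\section{Introduction}

A memoryless open quantum system evolves by Lindblad's master equation
\[
\frac{\mathrm{d}\rho(t)}{\mathrm{d}t}=\mathcal{L}(\rho(t)),
\]
where $\rho(t)$ is a density operator. An observer sees the probabilities of finitely many measurement outcomes as functions of time. These functions are called \emph{signals}, and verifying the system means checking a real-time specification against them.

For classical continuous-time Markov chains (CTMCs), verification has developed along an exact line and a numerical line. Aziz et al.~\cite{ASSB00} decided continuous stochastic logic by transcendental number theory, and Baier et al.~\cite{BHHK03} checked it numerically. Guan and Yu~\cite{GY22} decided a linear-time logic of signals under Schanuel's conjecture, which also underlies the decision procedure for the bounded continuous Skolem problem~\cite{COW16}. Approximate verification of trajectories has been studied for discrete-time chains, both classical~\cite{AAGT15} and quantum~\cite{GFTY19}, and for differential equations on bounded domains~\cite{GAC12}. Qian and Platzer~\cite{QP26} recently gave a complete proof system for open properties of linear differential equations.

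Xu, Mei, Guan and Yu~\cite{XMGY21} introduced the model checking of quantum continuous-time Markov chains (QCTMCs); see also~\cite{XMGDY22}. Assuming Schanuel's conjecture, they decided time-bounded signal temporal logic (STL)~\cite{MN04} with linearly many calls to a root isolation routine. They left the complexity of that routine open and asked for an efficient numerical approximation of their method.

The standard quantity to approximate is the \emph{robustness} of a formula~\cite{FP09,DM10}, the margin by which it is satisfied or violated. Sampling the signals approximates it, but the number of samples is proportional to the horizon times the fastest rate. This is exponential when numbers are written in binary, and infinite when the horizon is unbounded. We show that the exponential cost is avoidable for classical chains, and unavoidable for quantum ones unless $\mathsf{P}=\PSPACE$.

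All inputs below are rational and written in binary, and errors are additive. Our contributions are as follows.
\begin{enumerate}
\item Approximating robustness over QCTMCs is $\PSPACE$-complete (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Polynomial space suffices for exponentially small errors and unbounded intervals. Conversely, for a closed system and a bounded formula whose only atomic proposition is $x_1>\frac12$, it is $\PSPACE$-hard to distinguish robustness near $\frac12$ from robustness near $-\frac12$. With $n$ alternating bounded operators $\Diamond,\Box,\dots$ this gap problem is $\Sigma_n^p$-complete.
\item Error $\delta$ is achievable in time polynomial in the input size, $1/\delta$, the magnitude of the coefficients in the atomic propositions, and the largest ratio of frequency to damping rate in the signals (Theorem~\ref{thm:poly}). For a CTMC this ratio is at most the number of states.
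\item For $n$ qubits with a 2-local Hamiltonian and a product initial state, it is $\NEXP$-hard to tell whether the probability of a given 3-CNF event ever comes near $1$ or always stays near $0$. For CTMCs on $n$ bits, all of STL over such events can be approximated in polynomial space (Theorem~\ref{thm:many}).
\end{enumerate}
It follows that the exact problem of~\cite{XMGY21} is $\PSPACE$-hard. We do not obtain an upper bound for that problem, because our algorithms do not decide instances of robustness exactly zero.

Several ideas are borrowed. Storing a truth assignment in one point of time goes back to Stockmeyer and Meyer~\cite{SM73}. Bell et al.~\cite{BDJB10} proved $\mathsf{NP}$-hardness of exact nonnegativity for linear differential equations, and temporal logic on compressed words is known to be $\PSPACE$-complete~\cite{MS03}. To obtain a constant gap in polynomial dimension, we combine fingerprints in the style of~\cite{AF98} with probabilistically checkable proofs, which Condon et al.~\cite{CFLS95} applied to $\PSPACE$-hard functions. Our upper bound uses the Frank--Tardos idea~\cite{FT87} of replacing a vector by a short one with the same sign pattern. The third result contrasts with the $\PSPACE$-completeness of relaxation problems for finite quantum systems~\cite{DMW25}.

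\paragraph{Organisation}
Section~\ref{S2} collects the results we quote. Sections~\ref{S3} and~\ref{S4} define the model and the logic. The two algorithms are in Sections~\ref{S5} and~\ref{S6}, and the lower bounds are in Sections~\ref{S7} and~\ref{S8}. Section~\ref{S9} concludes.

\section{Preliminaries}\label{S2}

We write $\imath=\sqrt{-1}$, and $X,Y,Z$ for the Pauli matrices. The torus $\mathbb{T}^k=(\mathbb{R}/2\pi\mathbb{Z})^k$ carries the maximum metric.

\subsection{Probabilistically Checkable Proofs}

\begin{theorem}[Proofs of proximity~\cite{BGHSV06,DR06}]\label{thm:pcpp}
For every $\gamma>0$ there are a constant $q$ and a polynomial-time algorithm that turns a Boolean circuit into a list of tests. Each test is a Boolean function of $q$ positions of a string $ww'$, where $w$ is an input of the circuit and $w'$ has polynomial length.
\begin{itemize}
\item If the circuit accepts $w$, then for some $w'$ all tests pass.
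\item If $w$ differs from every accepted input in more than a $\gamma$ fraction of its positions, then for every $w'$ at most a $\gamma$ fraction of the tests pass.
\end{itemize}
\end{theorem}

\begin{theorem}[Projection queries~\cite{BV14}]\label{thm:proj}
For every language in $\NEXP$ there is a polynomial-time algorithm that maps a word of length $n$ to a 3-CNF formula $D$ in $q$ variables and maps $Q_1,\dots,Q_q\colon\{0,1\}^r\to\{0,1\}^r$. Each output bit of each $Q_a$ is a constant, an input bit or a negated input bit. For $P\colon\{0,1\}^r\to\{0,1\}$, let $\mathrm{acc}(P)$ be the fraction of $z$ for which $D(P(Q_1(z)),\dots,P(Q_q(z)))$ holds. If the word is in the language, some $P$ has $\mathrm{acc}(P)=1$. Otherwise every $P$ has $\mathrm{acc}(P)\le n^{-10}$.
\end{theorem}

\subsection{Number Theory}

Square roots of distinct square-free positive integers are $\mathbb{Q}$-linearly independent~\cite{Bes40}. By Kronecker's theorem, if the coordinates of $\omega\in\mathbb{R}^k$ are $\mathbb{Q}$-linearly independent, then $\{\omega t:t\ge0\}$ is dense in $\mathbb{T}^k$.

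\begin{definition}
Vectors $\omega,\omega'\in\mathbb{R}^k$ are \emph{$N$-equivalent} if $a_0+\langle a,\omega\rangle$ and $a_0+\langle a,\omega'\rangle$ have the same sign in $\{-1,0,1\}$ for all $(a_0,a)\in\{-N,\dots,N\}^{k+1}$.
\end{definition}

\begin{lemma}[cf.~\cite{FT87}]\label{lem:FT}
Let $\omega_1,\dots,\omega_k$ be real algebraic numbers, each given by an integer polynomial and an isolating interval, and let $N\ge1$ be given in binary. A rational vector of bit size $\poly(k,\log N)$ that is $N$-equivalent to $\omega$ can be computed in polynomial space.
\end{lemma}
\begin{proof}
For each $(a_0,a)$, require $a_0w_0+\langle a,w\rangle$ to be $\ge1$, $=0$ or $\le-1$, according to the sign of $a_0+\langle a,\omega\rangle$. A large multiple of $(1,\omega)$ solves this system. It therefore has a rational solution of size $\poly(k,\log N)$, whatever the number of constraints~\cite[Chapter~10]{Sch86}. We have $w_0\ge1$, and $w/w_0$ is as required. To find such a vector, enumerate all candidates and all $(a_0,a)$. Each sign is determined by existential sentences over the reals of polynomial size, which are decidable in polynomial space~\cite{Can88}.
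\end{proof}

\section{Quantum Continuous-Time Markov Chains}\label{S3}

\begin{definition}[\cite{XMGY21}]
A \emph{QCTMC} with a finite set $S$ of classical states consists of a $d$-dimensional space $\mathbb{C}^S\otimes\mathcal{H}$, an initial density operator $\rho(0)$, and a generator
\[
\mathcal{L}(\rho)=-\imath[\HH,\rho]+\sum_j\gamma_j\bigl(\LL_j\rho\LL_j^\dag-\tfrac12\LL_j^\dag\LL_j\rho-\tfrac12\rho\LL_j^\dag\LL_j\bigr),
\]
with $\HH$ Hermitian and $\gamma_j\ge0$. It is \emph{closed} if the sum is empty. Its \emph{signals} are $x_s(t)=\tr\bigl((\op{s}{s}\otimes\id)\,\ee^{t\mathcal{L}}\rho(0)\bigr)$ for $s\in S$.
\end{definition}

We take the rates $\gamma_j$ in $\mathbb{Q}$ and all matrix entries in $\mathbb{Q}(\imath)$. Until Section~\ref{S8} the matrices are listed explicitly. The length of the whole input, including any formula, is denoted by $\ell$.

Let $m=d^2$, and let $M$ be the rational $m\times m$ matrix of $\mathcal{L}$ on the real space of Hermitian matrices. Then the probability vector $\x(t)=(x_s(t))_{s\in S}$ has the form
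\[
\x(t)=C\ee^{tM}v
\]
with rational $C$ and $v$. Each $\ee^{tM}$ is a contraction for the trace norm. So $\|\x'(t)\|_\infty\le2^{\poly(\ell)}$, and repeated squaring gives $b$ bits of $\x(t)$ in time polynomial in $\ell$, $b$ and the bit size of $t$.

\begin{lemma}\label{lem:settle}
Let $\imath\omega_1,\dots,\imath\omega_k$ be the distinct eigenvalues of $M$ on the imaginary axis. Then
\[
\x(t)=\sum_{j=1}^k c_j\ee^{\imath\omega_jt}+\mathbf{e}(t),\qquad \|c_j\|_\infty\le1,
\]
and for $0<\eta<1$ we have $\|\mathbf{e}(t)\|_\infty\le\eta$ whenever $t\ge2^{\poly(\ell)}\ln(2/\eta)$. The $\omega_j$ and $c_j$ are algebraic and computable in polynomial time.
\end{lemma}
\begin{proof}
As $\ee^{tM}$ is bounded, no eigenvalue has positive real part and those on the imaginary axis are semisimple. This gives the decomposition. The vector $c_j$ is the mean value of $\x(t)\ee^{-\imath\omega_jt}$, so $\|c_j\|_\infty\le1$. For computability see~\cite{Cai94}.

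If $\lambda$ is an eigenvalue of $M$, then $2\re\lambda$ is an eigenvalue of $M\otimes\id+\id\otimes M$. By Cauchy's root bound there is $\gamma=2^{-\poly(\ell)}$ such that $\re\lambda=0$ or $\re\lambda\le-2\gamma$. Now
\[
\mathbf{e}(t)=\frac1{2\pi\imath}\oint\ee^{tz}C(z-M)^{-1}v\dd z,
\]
over a rectangle of perimeter $2^{\poly(\ell)}$ in $\re z\le-\gamma$ that stays at distance at least $\gamma$ from the spectrum. There $|\det(z-M)|\ge\gamma^m$, so Cramer's rule gives $\|\mathbf{e}(t)\|_\infty\le2^{\poly(\ell)}\ee^{-\gamma t}$.
\end{proof}

Each signal is a finite sum of terms $\beta(t)\ee^{\lambda t}$, with nonzero polynomials $\beta$ and distinct \emph{exponents} $\lambda$.

\begin{definition}
The \emph{quality factor} of a QCTMC is the least $\kappa\ge0$ such that $|\im\lambda|\le\kappa|\re\lambda|$ for all exponents of its signals. It is infinite if there is no such $\kappa$.
\end{definition}

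A CTMC with rate matrix $\mathbf{Q}$ is the QCTMC with $\dim\mathcal{H}=1$, $\HH=0$, diagonal $\rho(0)$, and jumps $\op{s'}{s}$ of rate $\mathbf{Q}[s,s']$ for $s\ne s'$. Its exponents are eigenvalues of $\mathbf{Q}$. Dmitriev and Dynkin~\cite{DD46} proved that, with $n\ge2$ states, these satisfy $|\im\lambda|\le\cot(\pi/n)|\re\lambda|$. Hence \emph{a CTMC with $n$ states has quality factor at most $n$}.

\begin{example}\label{ex:qubit}
Take one qubit with $S=\{0,1\}$, $\rho(0)=\op00$, $\HH=X/2$, and jumps $X,Y,Z$ of rate $\gamma/4$ each. Then $x_1(t)=\frac12(1-\ee^{-\gamma t}\cos t)$, and the quality factor is $1/\gamma$. For $\gamma=0$ the qubit is a perfect clock, with $x_1(t)=\sin^2(t/2)$. By comparison, the open quantum walk in~\cite{XMGY21} has quality factor $1$.
\end{example}

\section{Signal Temporal Logic}\label{S4}

\begin{definition}
STL formulas are generated by
\[
\phi::=\Phi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\ntl^{\I}\phi_2 .
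\]
An atomic proposition $\Phi$ is $p(\x)>0$ or $p(\x)\ge0$, where $p$ is a rational polynomial listed by monomials with degrees in unary. The nonempty interval $\I\subseteq[0,\infty)$ has rational endpoints, or right endpoint $\infty$. The formula $\phi_1\ntl^\I\phi_2$ holds at time $t$ if, for some $u\in\I$, $\phi_2$ holds at $t+u$ and $\phi_1$ holds throughout $[t,t+u)$.
\end{definition}

Formulas whose intervals are all bounded make up the logic of~\cite{XMGY21}. We put $\Diamond^\I\phi=(1>0)\ntl^\I\phi$ and $\Box^\I\phi=\neg\Diamond^\I\neg\phi$. The number of nodes in the parse tree is $\|\phi\|$. The \emph{weight} $W$ of $\phi$ is the maximum of $1$ and the numbers $\sum_\alpha|p_\alpha||\alpha|$, over its polynomials $p=\sum_\alpha p_\alpha\x^\alpha$. Each such $p$ is $W$-Lipschitz on $[0,1]^S$ for the maximum norm.

\begin{definition}[cf.~\cite{FP09,DM10}]
Put $\clip(y)=\max(-1,\min(1,y))$ and $\inf\emptyset=1$. The \emph{robustness} $r_\phi\colon[0,\infty)\to[-1,1]$ is defined by
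\begin{gather*}
r_\Phi(t)=\clip\,p(\x(t)),\qquad r_{\neg\phi}=-r_\phi,\qquad r_{\phi_1\wedge\phi_2}=\min(r_{\phi_1},r_{\phi_2}),\\
r_{\phi_1\ntl^\I\phi_2}(t)=\sup_{u\in\I}\min\Bigl\{r_{\phi_2}(t+u),\ \inf_{0\le s<u}r_{\phi_1}(t+s)\Bigr\}.
\end{gather*}
\emph{Approximate model checking} asks for $r_\phi(0)$ within a given error $\delta\in(0,1)$.
\end{definition}

By induction, $\phi$ holds at $t$ if $r_\phi(t)>0$ and fails at $t$ if $r_\phi(t)<0$. The inductive clauses make sense for any assignment of functions $[0,\infty)\to[-1,1]$ to the atomic propositions.

\begin{lemma}\label{lem:nonexp}
If two assignments differ by at most $\eta$ at all times, so do the robustness functions of every formula. In particular, if $|r_\Phi(t+u)-r_\Phi(t'+u)|\le\eta$ for all $u\ge0$ and all $\Phi$ in $\phi$, then $|r_\phi(t)-r_\phi(t')|\le\eta$.
\end{lemma}
\begin{proof}
Suprema and infima are non-expansive for the uniform norm. For the second claim, compare the assignments shifted by $t$ and by $t'$.
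\end{proof}

So every formula inherits a common Lipschitz constant of its atomic propositions. Define
\begin{equation}\label{eq:U}
U_{a,b}(f,g)(t)=\sup_{a\le u\le b,\ u<\infty}\min\Bigl\{g(t+u),\ \inf_{0\le s\le u}f(t+s)\Bigr\}.
\end{equation}
Let $\I$ have endpoints $a\le b$. By continuity, the robustness of $\phi_1\ntl^\I\phi_2$ is $U_{a,b}(r_{\phi_1},r_{\phi_2})$ if $0\notin\I$, and the maximum of this function and $r_{\phi_2}$ if $0\in\I$. It is therefore enough to analyse~\eqref{eq:U}.

\section{Checking Chains of Low Quality Factor}\label{S5}

We first show that a signal of low quality factor varies slowly on a logarithmic time scale, whatever the rates are. The proof combines the Bernstein--Walsh reflection argument for rational functions with the usual contour integral for analytic semigroups.

\begin{lemma}\label{lem:slow}
If the quality factor is at most $\kappa$, where $\kappa\ge1$, then $|x_s'(t)|\le K/t$ for all $s\in S$ and $t>0$, where $K=64m^2\kappa^2$.
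\end{lemma}
\begin{proof}
The Laplace transform $F$ of $x_s$ is rational and vanishes at infinity. It has at most $m$ poles $\lambda_j$, counted with multiplicity, all in the sector $|\im\lambda|\le-\kappa\re\lambda$. As $|x_s|\le1$, we have $|F(w)|\le1/\re w$ for $\re w>0$.

Put $\alpha=1/(8m\kappa)$. Fix a real $y\ne0$, and let $\sigma=\alpha|y|$ and $z=-\sigma+\imath y$. Write $w^*$ for the reflection of $w$ in the line $\re w=\sigma$. The function
\[
F(w)\prod_j\frac{w-\lambda_j}{w-\lambda_j^*}
\]
has no pole in $\re w\le\sigma$, vanishes at infinity, and has modulus at most $1/\sigma$ on that line. By the maximum principle,
\[
|F(z)|\le\frac1\sigma\prod_j\frac{|z-\lambda_j^*|}{|z-\lambda_j|}.
\]
Here $|z-\lambda_j^*|=|z^*-\lambda_j|\le|z-\lambda_j|+4\sigma$. The distance from $z$ to the sector is at least $(1-\alpha\kappa)|y|/\sqrt{1+\kappa^2}\ge|y|/(2\kappa)$. So each factor is at most $1+8\alpha\kappa=1+1/m$, and $|F(z)|\le\ee/(\alpha|y|)$.

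The derivative $x_s'(t)$ is the sum of the residues of $zF(z)\ee^{tz}$. The function $zF(z)$ is regular at $0$ and bounded at infinity, and its poles lie to the left of the contour $\{-\alpha|y|+\imath y:y\in\mathbb{R}\}$. Integrating along this contour gives
\[
|x_s'(t)|\le\frac{1+\alpha^2}{\pi}\int_0^\infty\frac{\ee}{\alpha}\,\ee^{-\alpha yt}\dd y\le\frac1{\alpha^2t}.\qedhere
\]
\end{proof}

Example~\ref{ex:qubit}, at times near $1/\gamma$, shows that $K$ must grow at least linearly with $\kappa$. The lemma leads to the following algorithm.

\paragraph{Algorithm 1.}
The input is a QCTMC, an integer $\kappa\ge1$ bounding its quality factor, a formula $\phi$, and $\delta$.
\begin{enumerate}
\item Put $\eta=\delta/\|\phi\|$ and $G=\lceil KW/\eta\rceil$. From the bounds in Section~\ref{S3}, choose powers of two $\tau$ and $T$ such that $\tau W\|\x'(t)\|_\infty\le\eta$ for all $t$, and $2W\|\mathbf{e}(t)\|_\infty\le\eta$ for $t\ge T$.
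\item Let $t_0<\dots<t_N$ list $0$ and the numbers $2^i\tau(1+j/G)$ with $i\ge0$ and $0\le j<G$, up to the first one above $T$. The \emph{cells} are $J_i=[t_i,t_{i+1})$ for $i<N$, and $J_N=[t_N,\infty)$.
\item Put $h=16G^2$. For each atomic proposition $\Phi$, let $V_\Phi(i)$ be the value of $\clip\,p$ at $C(\id-t_iM/h)^{-h}v$, rounded with error at most $\eta/2$.
\item Compute tables $V_\psi$ up the parse tree, treating $\neg$ and $\wedge$ entrywise. For $\psi=\psi_1\ntl^\I\psi_2$ with endpoints $a,b$, put
\[
V_\psi(i)=\max_{j\,:\,J_j\cap[t_i+a,\,t_i+b]\ne\emptyset}\ \min\Bigl\{V_{\psi_2}(j),\ \min_{i\le l\le j}V_{\psi_1}(l)\Bigr\},
\]
and take the maximum with $V_{\psi_2}(i)$ if $0\in\I$. Output $V_\phi(0)$.
\end{enumerate}

\paragraph{Soundness of Algorithm 1.}
Let $t<t'$ lie in one cell and let $u\ge0$. We claim that $\|\x(t'+u)-\x(t+u)\|_\infty\le\eta/W$. In $J_0$ this follows from the choice of $\tau$. In $J_N$ it follows from the choice of $T$, since a finite quality factor forces $c_j=0$ whenever $\omega_j\neq0$. In any other cell, Lemma~\ref{lem:slow} bounds the difference by
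\[
K\ln\frac{t'+u}{t+u}\le K\ln\frac{t'}t\le\frac KG\le\frac\eta W.
\]
By Lemma~\ref{lem:nonexp}, every $r_\psi$ varies by at most $\eta$ on every cell.

Let $\xi$ be the average of $h$ independent exponential random variables of mean $1$. Then $C(\id-tM/h)^{-h}v$ is the expectation of $\x(t\xi)$. Lemma~\ref{lem:slow} gives
\[
|x_s(t\xi)-x_s(t)|\le\min(1,K|\ln\xi|)\le2K|\xi-1|,
\]
whose expectation is at most $2K/\sqrt h\le\eta/(2W)$. Hence $|V_\Phi(i)-r_\Phi(t_i)|\le\eta$.

Suppose the tables of $\psi_1$ and $\psi_2$ have error at most $E$ at the points $t_i$. Read as step functions on the cells, they have error at most $E+\eta$ everywhere. Step~4 applies~\eqref{eq:U} exactly to these step functions, so $V_\psi$ has error at most $E+\eta$. The output has error at most $\|\phi\|\eta=\delta$. \qed

\paragraph{Complexity of Algorithm 1.}
The numbers $N=O(G\log(T/\tau))$ and $h$, and the bit sizes of the $t_i$, are polynomial in $\ell\kappa W/\delta$. So is the running time. The rational linear algebra in Step~3 can also be done in polylogarithmic space~\cite{BCP83}. If table entries are recomputed on demand, each level of the parse tree stores only a constant number of indices and rounded values. We have proved:

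\begin{theorem}\label{thm:poly}
Given a QCTMC, an integer $\kappa\ge1$ bounding its quality factor, and an STL formula $\phi$ of weight $W$ with bounded or unbounded intervals, $r_\phi(0)$ can be computed within $\delta$ in time $\poly(\ell,\kappa,W,1/\delta)$. It can also be computed within $\delta$ in space $\|\phi\|\cdot\poly(\log(\ell\kappa W/\delta))$. For a CTMC one may take $\kappa=|S|$.
\end{theorem}

\section{Checking Arbitrary QCTMCs}\label{S6}

In general the signals oscillate forever, following the flow $t\mapsto\omega t$ on a torus. It is not clear that an unbounded until can be cut off after exponential time. The field generated by the $\omega_j$ can have exponential degree, so Liouville's inequality gives only a doubly exponentially small lower bound on a nonzero integer combination of them. We instead change the frequencies. The next lemma shows that equivalent frequency vectors explore the torus in nearly the same order, though possibly at very different speeds. Write $\omega[0,u]=\{\omega s:0\le s\le u\}\subseteq\mathbb{T}^k$.

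\begin{lemma}\label{lem:segment}
For $k\ge1$ and $0<\varepsilon<1$ there is an explicit $N=2^{\poly(k,\log(1/\varepsilon))}$ with the following property. If $\omega,\omega'\in\mathbb{R}^k$ are $N$-equivalent, then for every $u\ge0$ there is $u'\ge0$ such that $\omega[0,u]$ and $\omega'[0,u']$ have Hausdorff distance at most $\varepsilon$.
\end{lemma}
\begin{proof}
If $u=0$ or $\omega=0$, take $u'=0$. Otherwise let $\mu$ be the law of $\omega s$ for $s$ uniform in $[0,u]$. Define $\mu'$ in the same way from $\omega'$ and a number $u'>0$ chosen below.

\emph{Step 1: every point of a segment carries mass.} Cover $\mathbb{T}^k$ by $n_0=\lceil4\pi/\varepsilon\rceil^k$ closed cubes of diameter at most $\varepsilon/2$, and put $\beta=1/(2n_0)$. Some cube is visited during a closed set $E\subseteq[0,u/2]$ of times of measure at least $\beta u$. For $s$ in $E_0=E-\min E$, the point $\omega s$ is within $\varepsilon/2$ of $0$. For any $s_0\in[0,u]$, one of the sets $s_0+E_0$ and $s_0-E_0$ lies in $[0,u]$. So the closed ball of radius $\varepsilon/2$ around any point of $\omega[0,u]$ has $\mu$-measure at least $\beta$. The same holds for $\omega'[0,u']$ and $\mu'$.

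\emph{Step 2: finitely many Fourier coefficients suffice.} Suppose a point $\theta_0$ of one segment is more than $\varepsilon$ away from the other segment. Put $f(\theta)=\max(0,1-\mathrm{dist}(\theta,\theta_0)/\varepsilon)$. By Step~1, the integrals of $f$ against $\mu$ and $\mu'$ differ by at least $\beta/2$. The Fej\'er mean of $f$ of degree $D$ in each variable is within $O(k/(\varepsilon\sqrt D))$ of $f$, and its coefficients have modulus at most $1$. Fix $D=2^{\poly(k,\log(1/\varepsilon))}$ making this error at most $\beta/8$, and let $\mathcal{A}=\{-D,\dots,D\}^k$. Then
\begin{equation}\label{eq:fourier}
|\hat\mu(a)-\hat\mu'(a)|\ge\frac{\beta}{4|\mathcal{A}|}\quad\text{for some }a\in\mathcal{A}.
\end{equation}
It remains to choose $u'$ so that~\eqref{eq:fourier} fails.

\emph{Step 3: matching the coefficients.} Let $G$ be the least integer above $16|\mathcal{A}|/\beta$, and $N=2DG^4$. Put $y_a=\langle a,\omega\rangle u$ and $y'_a=\langle a,\omega'\rangle u'$. Then $\hat\mu(a)=\chi(y_a)$ and $\hat\mu'(a)=\chi(y_a')$, where $\chi(y)=\int_0^1\ee^{\imath ys}\dd s$. This function is $1$-Lipschitz and satisfies $|\chi(y)|\le2/|y|$.

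Among the $b\in\mathcal{A}$ with $y_b>0$, choose one minimising $|\ln y_b|$. As $\langle b,\omega'\rangle>0$, we can choose $u'$ so that $y_b'$ is the point of $[1/G,G]$ nearest to $y_b$. Apply $N$-equivalence to the vectors $G^2a-jb$ with $a\in\mathcal{A}$ and $|j|\le G^4$. It shows that $y_a/y_b$ and $y_a'/y_b'$ compare in the same way with each fraction $j/G^2$. There are three cases.
\begin{itemize}
\item If $1/G\le y_b\le G$, then $y'_b=y_b$. The points $jy_b/G^2$ have spacing at most $1/G$ and span $[-G,G]$. So $|y_a-y_a'|\le1/G$, or both numbers have modulus at least $G$.
\item If $y_b>G$, then $y_b'=G$. By the choice of $b$, either $|y_a|\ge y_b$ or $|y_a|\le1/y_b$. In the first case $|y_a'|\ge G$. In the second, $|y_a|/y_b<G^{-2}$, so $|y_a'|\le1/G$.
\item If $y_b<1/G$, then $y_b'=1/G$, and either $|y_a|\le y_b$ or $|y_a|\ge1/y_b$. In the first case $|y'_a|\le1/G$. In the second, $|y_a|/y_b>G^2$, so $|y_a'|\ge G$.
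\end{itemize}
Thus $y_a$ and $y_a'$ always differ by at most $2/G$ or both have modulus at least $G$. So $|\chi(y_a)-\chi(y_a')|\le4/G$, and~\eqref{eq:fourier} fails.
\end{proof}

\begin{theorem}\label{thm:upper}
Given a QCTMC and an STL formula $\phi$ with bounded or unbounded intervals, $r_\phi(0)$ can be computed within $\delta$ in space $\poly(\ell,\log(1/\delta))$.
\end{theorem}
\begin{proof}
Call a quantity \emph{exponential} if it is at most $2^{\poly(\ell,\log(1/\delta))}$. Put $\eta=\delta/(5\|\phi\|)$. With the notation of Lemma~\ref{lem:settle}, define for each atomic proposition
\[
A_\Phi(t,\theta)=\clip\,p\Bigl(\mathbf{e}(t)+\re\sum_jc_j\ee^{\imath\theta_j}\Bigr),\qquad t\ge0,\ \theta\in\mathbb{T}^k .
\]
The argument of $p$ has norm at most $2m+1$. So these functions have an exponential Lipschitz constant $\Lambda\ge1$ in $t$ and in $\theta$. By Lemma~\ref{lem:settle} there is an exponential integer $T\ge1$, above all finite endpoints in $\phi$, such that each $A_\Phi(\cdot,\theta)$ varies by at most $\eta$ on $[T,\infty)$.

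For $\nu\in\mathbb{R}^k$, let $R^\nu_\psi(t,\theta)$ be the robustness of $\psi$ at time $0$ under the assignment $u\mapsto A_\Phi(t+u,\theta+\nu u)$. We want $R^\omega_\phi(0,0)$. By Lemma~\ref{lem:nonexp},
\begin{equation}\label{eq:reg}
R_\psi^\nu\text{ is $\Lambda$-Lipschitz in $\theta$, and varies by at most $\eta$ over $t\ge T$.}
\end{equation}

\emph{Step 1: changing the frequencies.} Put $\varepsilon=\eta/\Lambda$. By Lemma~\ref{lem:FT}, compute a rational vector $\omega'$ of polynomial size that is $N$-equivalent to $\omega$, for an exponential $N$. Take $N$ large enough for Lemma~\ref{lem:segment}, and at least $\lceil T/\varepsilon\rceil(\|\omega\|_\infty+2)$. Comparing each coordinate with fractions of denominator $\lceil T/\varepsilon\rceil$ then gives $\|\omega-\omega'\|_\infty\le\varepsilon/T$. We claim that
\begin{equation}\label{eq:swap}
|R^\omega_\psi-R^{\omega'}_\psi|\le3\eta\|\psi\|\quad\text{everywhere.}
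\end{equation}
Only the until step of the induction needs proof. As~\eqref{eq:U} is non-expansive, it suffices to fix $f,g$ satisfying~\eqref{eq:reg} and show that the supremum over $u\in[a,b]$ of
\[
B^\nu(u)=\min\Bigl\{g(t+u,\theta+\nu u),\ \inf_{0\le s\le u}f(t+s,\theta+\nu s)\Bigr\}
\]
changes by at most $3\eta$ when $\nu$ goes from $\omega$ to $\omega'$.

For $s\le T$, the points $\omega s$ and $\omega's$ are within $\varepsilon$. So $B^{\omega'}(u)\ge B^\omega(u)-\eta$ when $u\le T$. Now let $u=T+u_1$ with $u_1>0$, which forces $b=\infty$. Lemma~\ref{lem:segment} gives a segment of $\omega'$ within Hausdorff distance $\varepsilon$ of $\omega[0,u_1]$. Cut it at a time $u_2$ at which $\omega'u_2$ is within $\varepsilon$ of $\omega u_1$. Then $\omega'(T+u_2)$ is within $2\varepsilon$ of $\omega u$. Also, each $\omega's'$ with $T\le s'\le T+u_2$ is within $2\varepsilon$ of some $\omega s$ with $T\le s\le u$. By~\eqref{eq:reg},
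\[
B^{\omega'}(T+u_2)\ge B^\omega(u)-3\eta,
\]
and $T+u_2\ge a$. Exchanging $\omega$ and $\omega'$ completes the proof of~\eqref{eq:swap}.

\emph{Step 2: bounding the intervals.} Let $q$ be an exponential common denominator of $\omega'$. The flow of $\omega'$ has period $2\pi q$. If $u>T+7q$, subtract periods to bring $u$ into $[T,T+7q]$. The term $g$ in $B^{\omega'}(u)$ changes by at most $\eta$, and the infimum does not decrease. So replacing every endpoint $\infty$ by $T+7q$ changes $R_\phi^{\omega'}$ by at most $\eta\|\phi\|$.

\emph{Step 3: evaluation.} We now have a bounded formula with exponential horizon. Its atomic functions $A_\Phi(t,\omega't)$ have an exponential Lipschitz constant $\Lambda'$. They can be evaluated to polynomially many bits in polynomial time, using $\mathbf{e}(t)=\x(t)-\sum_jc_j\ee^{\imath\omega_jt}$. Take a uniform grid with exponentially many points and mesh at most $\eta/\Lambda'$, containing $0$ and all endpoints. Restricting $u$ and $s$ in~\eqref{eq:U} to the grid costs at most $\eta$ per operator, and we evaluate the leaves within $\eta$. A depth-first evaluation stores a constant number of grid points and values per level, so it uses polynomial space. The total error is at most $5\eta\|\phi\|=\delta$.
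\end{proof}

Halving $\delta$ until the output exceeds $\delta$ in absolute value gives the following.

\begin{corollary}
If $r_\phi(0)\ne0$, the truth of $\phi$ at time $0$ can be decided, without Schanuel's conjecture, in space $\poly(\ell,\log(1/|r_\phi(0)|))$.
\end{corollary}

\section{Hardness of Approximation}\label{S7}

We now program closed systems built from the clock of Example~\ref{ex:qubit}. It is convenient to measure time by $u=t/(2\pi)$.

A \emph{clock} of rational frequency $\nu$ and rational phase $\vartheta$, read at time $u$, shows $1$ with probability $\sin^2(\pi(\nu u+\vartheta))$ and shows $0$ otherwise. A \emph{clock test} draws an index $i$ uniformly from a list of polynomial length. It then reads a constant number of independent clocks $(\nu_{i,a},\vartheta_{i,a})$, and accepts according to a predicate $D_i$ of the readings.

\begin{lemma}\label{lem:clock}
Fix $\gamma>0$. From a clock test one can construct in polynomial time a closed QCTMC with $S=\{0,1\}$ such that $x_1(2\pi u)$ is within $\gamma$ of the acceptance probability for all $u\ge0$.
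\end{lemma}
\begin{proof}
Take an index register and one qubit per clock, with
\[
\HH=\sum_i\op ii\otimes\sum_a\tfrac12\nu_{i,a}X_a .
\]
Start in the uniform mixture of the states $\ket i\otimes\bigotimes_a\ee^{-\imath\pi\vartheta_{i,a}X}\ket0$. At time $2\pi u$, a measurement in the basis $\ket{i,b}$ gives $i$ and the readings $b$ with the required law. Relabel $\ket{i,b}$ as $\ket{D_i(b)}\otimes\ket{i,b}$, and extend $\HH$ by zero. Finally, replace the initial state by a density operator over $\mathbb{Q}(\imath)$ within $\gamma$ in trace norm. Unitary evolution preserves this distance.
\end{proof}

The next lemma is the core of the lower bound. It says that a closed system of polynomial dimension can display any pattern of exponential length that a circuit describes. The fractional part of the time stores a proof, and a fingerprint checks that the proof is about the integer part of the same time.

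\begin{lemma}\label{lem:pattern}
Fix $\varepsilon>0$. Given $T$ in binary and a circuit deciding a set $\mathcal{Z}\subseteq\{0,\dots,T\}$, one can construct in polynomial time a closed QCTMC with $S=\{0,1\}$ such that:
\begin{enumerate}
\item for every $z\in\mathcal{Z}$ there is $u\in[z,z+1]$ with $x_1(2\pi u)\ge1-\varepsilon$;
\item if $u\in[0,T]$ and $|u-z|\ge10$ for all $z\in\mathcal{Z}$, then $x_1(2\pi u)\le\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=\min(\varepsilon/3,1/100)$.

\emph{Step 1: fingerprints of time.} Choose $L=\poly(\log T)$ such that $[L,2L]$ contains at least $800\log_2(T+10)$ primes. Let $\Omega$ be the list of fractions $j/p$, for these primes $p$ and $0\le j<p$. We claim that
\begin{equation}\label{eq:finger}
\frac1{|\Omega|}\sum_{\nu\in\Omega}\cos^2(\pi\nu y)\le0.55\qquad\text{for all real $y$ with }10\le|y|\le T.
\end{equation}
At most $20$ integers lie at distance less than $10$ from $y$. None of them is zero, so together they have at most $20\log_2(T+10)$ prime factors. These primes account for at most $1/20$ of $\Omega$. For any other prime,
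\[
\Bigl|\frac1p\sum_{j=0}^{p-1}\ee^{2\pi\imath jy/p}\Bigr|\le\frac1{2\,\mathrm{dist}(y,p\mathbb{Z})}\le\frac1{20}.
\]
So $\cos(2\pi\nu y)$ has average at most $1/10$, which gives~\eqref{eq:finger}.

For an integer $z$, let $w(z)$ be the string of the six-bit symbols $\lfloor64\{\nu z\}\rfloor$, $\nu\in\Omega$, where $\{\cdot\}$ is the fractional part. The symbols belonging to $p$ determine $z$ modulo $p$. Indeed, if $p\nmid z-z'$, some $j(z-z')/p$ is at distance at least $1/3$ from $\mathbb{Z}$. So $z\in\{0,\dots,T\}$ can be recovered from $w(z)$ in polynomial time, by trying all residues and applying the Chinese remainder theorem. Hence we can build a circuit that accepts exactly $\{w(z):z\in\mathcal{Z}\}$. Apply Theorem~\ref{thm:pcpp} to it with parameter $\gamma$.

\emph{Step 2: a verifier with access to a string.} Suppose for now that at time $u$ we can read bits of a string $ww'$. A \emph{time check} draws $\nu\in\Omega$ uniformly and reads the corresponding symbol $\sigma$ of $w$. It passes if a clock of frequency $\nu$ and phase $-\sigma/64$ shows $0$. This has probability $\cos^2(\pi(\nu u-\sigma/64))$. To make the check non-adaptive, it reads the clocks of all $64$ phases and uses only one reading.

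If $w=w(z)$ and $0\le u-z\le1/64$, the check passes with probability at least $\cos^2(\pi/32)>0.99$. Suppose instead that $10\le|u-z|\le T$, and that $w$ differs from $w(z)$ in at most a $\gamma$ fraction of its bits. Then at most a $6\gamma$ fraction of the symbols differ. By~\eqref{eq:finger}, the check passes with probability at most $0.55+\pi/64+6\gamma<0.7$.

The verifier runs one random test from Theorem~\ref{thm:pcpp} and a constant number of independent time checks. It accepts if that test and at least $80\%$ of the checks pass. By Hoeffding's inequality, the constant can be chosen so that:
\begin{itemize}
\item[(a)] if $z\in\mathcal{Z}$, some string is accepted with probability at least $1-\gamma$ at every $u\in[z,z+1/64]$;
\item[(b)] if $u$ is as in item~2, every string is accepted with probability at most $\gamma$.
\end{itemize}
For (b), either $w$ is within relative distance $\gamma$ of some $w(z)$ with $z\in\mathcal{Z}$ and the time checks give the bound, or it is not and Theorem~\ref{thm:pcpp} gives it. The verifier reads a constant number $q'$ of bits.

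\emph{Step 3: storing the string in the time.} Choose integer constants $R$ and $A\ge128$ with $q'2^{-R}\le\gamma$ and $q'R(2\pi/A)^2\le\gamma$. Whenever the verifier asks for bit $j\ge1$ of the string, read $R$ fresh clocks of frequency $A^j$ and phase $0$. Reject if they disagree, and otherwise use their common value. This is a clock test, and its frequencies have polynomial bit size.

Let $z\in\mathcal{Z}$, and let $b_1b_2\cdots$ be the string from (a). Choose $d_j\in[0,A^{-j})$ successively so that
\[
A^j(z+d_1+\dots+d_j)\equiv b_j/2\pmod1,
\]
and put $u=z+\sum_jd_j$. Then $u-z\le2/A\le1/64$, and $A^ju$ is within $2/A$ of $b_j/2$ modulo $1$. Each reading is wrong with probability at most $(2\pi/A)^2$. So the test accepts with probability at least $1-2\gamma$.

Let $u$ be as in item~2. Define $b_j$ as a most likely reading, at time $u$, of the clock of frequency $A^j$. The probability that some group of $R$ readings is unanimous and differs from its $b_j$ is at most $q'2^{-R}\le\gamma$. Outside this event, the test accepts only if the verifier of Step~2 accepts $b_1b_2\cdots$. By (b), the acceptance probability is at most $2\gamma$. Lemma~\ref{lem:clock} finishes the proof.
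\end{proof}

\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon<\frac12$. Consider closed QCTMCs with $S=\{0,1\}$ and formulas
\[
\phi=\Diamond^{\I_1}\Box^{\I_2}\Diamond^{\I_3}\cdots\,(x_1-\tfrac12>0)
\]
with bounded intervals. It is $\PSPACE$-complete to distinguish $r_\phi(0)\ge\frac12-\varepsilon$ from $r_\phi(0)\le-\frac12+\varepsilon$. For a fixed number $n\ge1$ of temporal operators, this promise problem is $\Sigma_n^p$-complete.
\end{theorem}
\begin{proof}
Membership in $\PSPACE$ is Theorem~\ref{thm:upper}. For membership in $\Sigma_n^p$, quantify over the $n$ delays on an exponentially fine grid, and evaluate $x_1$ at their sum in polynomial time.

For hardness, take a quantified Boolean formula $\mathsf{Q}_1y_1\cdots\mathsf{Q}_ny_n\,F(y_1,\dots,y_n)$. Here each block $y_i$ ranges over $\{0,\dots,2^b-1\}$, the quantifiers alternate, and $\mathsf{Q}_n=\exists$. Put $T_{n+1}=16$ and $T_i=2^{b+4}T_{i+1}$, and define
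\[
y_i(u)=\Bigl\lfloor\frac u{16T_{i+1}}\Bigr\rfloor\bmod2^b .
\]
An \emph{$i$-cell} is a half-open interval between consecutive multiples of $16T_{i+1}$. The functions $y_1,\dots,y_i$ are constant on each $i$-cell. Apply Lemma~\ref{lem:pattern} with error $\varepsilon/2$ to $T=4T_1$ and
\[
\mathcal{Z}=\{z\in\{0,\dots,T\}:F(y_1(z),\dots,y_n(z))\}.
\]

Consider the game in which the owner of $\mathsf{Q}_i$ chooses $u_i\in[0,2T_i]$, except that $u_n\in[0,2T_n+1]$. The existential player maximises, and the universal player minimises, $x_1(2\pi\sum_iu_i)$. The sum is at most $T$.

A player with a winning strategy for the Boolean formula can follow it in this game. At move $i$, she advances the current sum to the next multiple $s$ of $T_i$. She computes her reply $y$ to $y_1(s),\dots,y_{i-1}(s)$, and advances by a further $16T_{i+1}(y+\frac12)<T_i$. The sum is now an integer at the midpoint of an $i$-cell, on which the first $i$ blocks are $y_1(s),\dots,y_{i-1}(s),y$. All later moves add up to at most $4T_{i+1}$. So every later sum, and every number within $10$ of it, stays in this cell. In particular, later moves never alter the first $i$ blocks, and the play remains consistent with her strategy.

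If the Boolean formula is true, the existential player reaches some $z\in\mathcal{Z}$ at move $n$. She uses the spare unit of that move to obtain a payoff of at least $1-\varepsilon/2$. If it is false, the universal player ensures that no integer within $10$ of the final sum belongs to $\mathcal{Z}$, so the payoff is at most $\varepsilon/2$.

Translate $\exists$ to $\Diamond$ and $\forall$ to $\Box$, and multiply the ranges of the moves by $2\pi$. The robustness of the resulting formula is the value of the game minus $\frac12$. As $x_1$ has an exponential Lipschitz constant, rounding the endpoints to rationals of polynomial size changes it by at most $\varepsilon/2$.

This proves $\PSPACE$-hardness, and $\Sigma_n^p$-hardness for odd $n$. For even $n$ it proves $\Pi_n^p$-hardness for the prefix starting with $\Box$. Exchanging $\Diamond$ with $\Box$ and swapping the two classical states negates the robustness, which gives the remaining case.
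\end{proof}

For these formulas the answer $0$ always has error at most $\frac12$. So, unless $\mathsf{P}=\PSPACE$, no polynomial-time algorithm guarantees a smaller constant error. Since the sign of a nonzero robustness determines truth, we also obtain:

\begin{corollary}
Exact model checking of time-bounded STL over QCTMCs is $\PSPACE$-hard.
\end{corollary}

\section{Systems of Many Qubits}\label{S8}

Large models are described symbolically. In this section $S=\{0,1\}^n$ and $\dim\mathcal{H}=1$. Atomic propositions compare a probability $x_E(t)=\sum_{s\in E}x_s(t)$ with a rational number, where the event $E\subseteq S$ is given by a Boolean formula.

An \emph{$n$-bit CTMC} is given by a circuit that outputs $\mathbf{Q}[s,s']$ in binary for $s\ne s'$, and a rational product distribution at time $0$. An \emph{$n$-qubit QCTMC} has a product initial state, and its operators are sums of terms acting on at most two qubits, all with entries in $\mathbb{Q}(\imath)$ written in binary.

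\begin{theorem}\label{thm:many}
Allow unbounded intervals, and let $\delta$ be given in binary. Approximate model checking takes polynomial space for $n$-bit CTMCs and exponential space for $n$-qubit QCTMCs. For each fixed $0<\varepsilon<1$, it is $\NEXP$-hard to distinguish
\[
\sup_{t\ge0}x_E(t)=1\qquad\text{from}\qquad\sup_{t\ge0}x_E(t)\le\varepsilon
\]
for closed $n$-qubit QCTMCs and events $E$ in 3-CNF.
\end{theorem}
\begin{proof}
The explicit instance has exponential length and weight, the same parse tree, and bits computable in polynomial space. So the upper bounds follow from the space bounds in Theorems~\ref{thm:poly} and~\ref{thm:upper}.

For the lower bound, take $D$ and $Q_1,\dots,Q_q$ from Theorem~\ref{thm:proj}, and read $Q_a(z)$ as an integer in $[0,2^r)$. We may assume that the word is long enough for the soundness error to be at most $\varepsilon/2$. Put $R=\lceil\log_2(2q/\varepsilon)\rceil$. Use $r$ control qubits, each in state $(\ket0+\ket1)/\sqrt2$, whose density matrix is rational. Add qubits $(a,c)$ in state $\ket0$, for $1\le a\le q$ and $1\le c\le R$. Define
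\[
J_a=\sum_{z\in\{0,1\}^r}\bigl(2^r+Q_a(z)\bigr)\op zz,\qquad
\HH=\sum_{a,c}\bigl(X_{a,c}+J_aY_{a,c}\bigr).
\]
The integer $Q_a(z)$ is an affine function of the bits of $z$. So $J_a$ is a sum of one-qubit terms, and $\HH$ is 2-local. Let $E$ say that, for each $a$, the $R$ bits $(a,c)$ agree, and that the bits $(a,1)$ satisfy $D$. This is a 3-CNF condition.

Put $\omega_j=\sqrt{1+j^2}$. The matrix $X+jY$ has zero diagonal and square $\omega_j^2\id$. Hence a measurement at time $t$ gives a uniform $z$ and, conditionally on $z$, independent bits $(a,c)$. The bit $(a,c)$ equals $1$ with probability $\sin^2(\omega_jt)$, where $j=2^r+Q_a(z)$.

For distinct $j,j'\in[2^r,2^{r+1})$, the number
\[
(1+j^2)(1+j'^2)=(jj'+1)^2+(j-j')^2
\]
lies strictly between two consecutive squares, because $0<(j-j')^2<jj'$. So the numbers $1+j^2$ in this range have distinct square-free parts, and the $2^r$ frequencies $\omega_j$ are $\mathbb{Q}$-linearly independent.

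Suppose the word is in the language, and take $P$ with $\mathrm{acc}(P)=1$. By Kronecker's theorem, there are times at which $\sin^2(\omega_jt)$ is arbitrarily close to $P(j-2^r)$ for all $j$ at once. So $\sup_tx_E(t)=1$.

Suppose the word is not in the language, and fix $t$. Let $P(j-2^r)$ be a bit nearest to $\sin^2(\omega_jt)$. If $E$ occurs, then either $D(P(Q_1(z)),\dots,P(Q_q(z)))$ holds, or for some $a$ all $R$ bits differ from $P(Q_a(z))$. Therefore $x_E(t)\le\mathrm{acc}(P)+q2^{-R}\le\varepsilon$.
\end{proof}

\section{Concluding Remarks}\label{S9}

For explicit rational inputs in binary, approximate STL model checking over QCTMCs is $\PSPACE$-complete, whether or not time is bounded. It is polynomial for CTMCs, and for QCTMCs of polynomial quality factor, when the weight and the inverse error are polynomial. The hardness thus comes from oscillations that survive for a very large number of periods, which a small classical chain cannot sustain. The same phenomenon makes unbounded reachability $\NEXP$-hard for $n$ qubits.

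Three questions remain:
\begin{itemize}
\item whether exact time-bounded model checking, including instances of robustness zero, is in $\PSPACE$, or even decidable without Schanuel's conjecture;
\item whether Theorem~\ref{thm:lower} holds for Hamiltonians with small integer entries, so that only the time bounds are exponential;
\item where the $n$-qubit problem lies between $\NEXP$ and exponential space.
\end{itemize}

\end{document}
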